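\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathbf B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{Problem}{Problem}[section]

\title{No-dimensional weak $\eps$-nets. Carath\'eodory times Helly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
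We show that the errors in the no-dimensional theorems of Carath\'eodory and Helly multiply in the weak $\eps$-net theorem. Suppose that a Banach space $X$ has type $1/(1-\alpha)$ and its dual has type $1/(1-\beta)$, where $\alpha,\beta\in(0,1/2]$, so that the two errors are $O(k^{-\alpha})$ and $O(k^{-\beta})$. Then every finite subset of the unit ball has a weak $\eps$-net with $(2/\eps)^{O(k)}$ points and radius $O(k^{-\alpha-\beta})$, with constants depending on $X$. The previously known radius was $O(k^{-\alpha})$. For all $\alpha,\beta\in(0,1/2)$, the exponent $\alpha+\beta$ is the best possible in this class of spaces, already for $\eps=1/10$.

As an application, for fixed $\eps$ and a fixed radius we obtain nets of size polynomial in $d$ in $\ell_1^d$ and in the trace class of $d\times d$ matrices, where the no-dimensional Carath\'eodory theorem fails.
\end{abstract}

\maketitle

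\section{Introduction}

The weak $\eps$-net theorem of Alon, B\'ar\'any, F\"uredi, and Kleitman~\cite{ABFK} says that the convex hulls of all large subsets of a finite set in $\R^d$ can be pierced by a bounded number of points. This number must grow with the dimension~\cite{Mat}. Adiprasito, B\'ar\'any, Mustafa, and Terpai~\cite{ABMT} discovered that the dimension disappears if one pierces with small balls instead of points.

\begin{dfn}
Let $P$ be a finite subset of the unit ball $\ball_X$ of a Banach space $X$. A set $Z\subset X$ is a \emph{weak $\eps$-net of radius $\delta$} for $P$ if for every $A\subset P$ with $|A|\ge\eps|P|$ there is $z\in Z$ with $\dist(z,\conv A)\le\delta$.
\end{dfn}

In a Hilbert space, $(k/\eps)^k$ points suffice for radius $O(k^{-1/2})$ by \cite[Theorem~7.3]{ABMT}; see \cite{HPR} for a refinement and \cite{Pol} for a survey. Ivanov \cite[Theorem~3]{Iva21} obtained the same number of points and radius $O(k^{-\alpha})$ in spaces of type $1/(1-\alpha)$. In both cases the radius is inherited from the no-dimensional Carath\'eodory theorem, that is, from Maurey's lemma~\cite{Pis80}.

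Several questions about such results were raised in~\cite{Iva26a}, and much has been clarified since. The no-dimensional Helly theorem holds with error $O(k^{-\beta})$ if the \emph{dual} space has type $1/(1-\beta)$, see~\cite{Iva26b}. Ivanov and Kadets~\cite{IK} proved that the known exponents in the theorems of Carath\'eodory, Radon, Tverberg, and Helly, and in the selection lemma, are optimal. For weak $\eps$-nets they showed that non-trivial type is necessary, but did not determine the relation between the size and the radius.

Our purpose is to find this relation. It turns out that weak $\eps$-nets behave better than all the results from which they are usually derived: the radius is the \emph{product} of the Carath\'eodory error and the Helly error.

\subsection{Results and applications}

Let $\sigma_1,\sigma_2,\dots$ be independent uniform random signs, and put
\[
\tau_k(X):=\sup_{x_1,\dots,x_k\in\ball_X}\ \frac1k\Big(\E\Big\|\sum_{i=1}^k\sigma_ix_i\Big\|^2\Big)^{1/2}.
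\]
The error in Maurey's lemma is at most $2\tau_k(X)$, and $\tau_k(X)=O(k^{-\alpha})$ if $X$ has type $1/(1-\alpha)$.

\begin{thm}[Product rule]\label{thm:main}
Let $X$ be a non-zero Banach space, let $\eps\in(0,1]$, and let $k,n$ be positive integers such that $\tau_n(X)\le\eps^k/(80k)$. Then every finite set $P\subset\ball_X$ has a weak $\eps$-net $Z\subset\conv P$ of radius
\[
9\,\tau_k(X)\,\tau_k(X^*)
\]
with at most $33\,n^2\eps^{-k}$ points.
\end{thm}

\begin{cor}\label{cor:type}
Let $\alpha,\beta\in(0,1/2]$. Suppose that $X$ has type $1/(1-\alpha)$ and $X^*$ has type $1/(1-\beta)$. Then there is $C=C(X,\alpha,\beta)$ such that, for all $\eps\in(0,1]$ and $k\ge1$, every finite set $P\subset\ball_X$ has a weak $\eps$-net of radius $Ck^{-\alpha-\beta}$ with at most $(2/\eps)^{Ck}$ points.
\end{cor}

Thus, for a prescribed radius $\delta$, the exponent of $1/\eps$ drops from $O(\delta^{-1/\alpha})$ to $O(\delta^{-1/(\alpha+\beta)})$. A space has non-trivial type if and only if its dual does (see~\cite{IK}). Hence the bound of \cite{Iva21} improves by a power in every space to which it applies. The new exponent is optimal.

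\begin{thm}[Optimality]\label{thm:lower}
Let $\alpha,\beta\in(0,1/2)$ and $\eta>0$. There is a Banach space $X$ of type $1/(1-\alpha)$, whose dual has type $1/(1-\beta)$, with the following property. For every sufficiently large $n$ there is a finite set $P\subset\ball_X$ such that each weak $\frac1{10}$-net of radius $n^{-\alpha-\beta-\eta}$ for $P$ has more than $2^n$ points.
\end{thm}

Letting $\beta\to0$, we see that for $\alpha<1/2$ the exponent in \cite{Iva21} is the best one that can be deduced from the type of $X$ alone. Theorem~\ref{thm:lower} concerns the worst space in a class and a fixed $\eps$. We do not claim that Corollary~\ref{cor:type} is optimal in each individual space, or in its dependence on $\eps$.

A product is small as soon as one factor is small. Together with the substitution trick of~\cite{Iva26a}, this gives small nets even in spaces where Maurey's lemma says nothing. We write $S_p^d$ for the space of real or complex $d\times d$ matrices with the Schatten $p$-norm.

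\begin{cor}[Nets of polynomial size]\label{cor:classical}
Let $d\ge3$, let $\eps,\delta\in(0,1]$, and let $X$ be one of $\ell_1^d$, $\ell_\infty^d$, $S_1^d$, $S_\infty^d$. Then every finite set $P\subset\ball_X$ has a weak $\eps$-net $Z\subset\conv P$ of radius $\delta$ with at most $(2/\eps)^{C\ln d/\delta^2}$ points, where $C$ is an absolute constant.
\end{cor}

For example, fix $\eps$ and $\delta$. Any finite collection of $d\times d$ density matrices admits a list of $d^{O(1)}$ density matrices such that every $\eps$-fraction of the collection has a mixture within $\delta$, in the trace norm, of a member of the list.

\section{Tools from Banach space theory}

All spaces are regarded as real, and $[k]:=\{1,\dots,k\}$. A space has \emph{type} $p\in(1,2]$ if there is a constant $T$ such that
\[
\Big(\E\Big\|\sum_i\sigma_ix_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\norm{x_i}^p\Big)^{1/p}
\]
for all finite sequences $(x_i)$. Every non-zero space satisfies $k^{-1/2}\le\tau_k(X)\le1$. If $x_1,\dots,x_k$ are independent copies of a random point of $\ball_X$ with mean $b$, then symmetrization gives Maurey's estimate
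\begin{equation}\label{eq:maurey}
\E\Big\|\frac{x_1+\dots+x_k}{k}-b\Big\|^2\le4\tau_k(X)^2.
\end{equation}

We use the contraction principle \cite[Section~4.2]{LT} in the following form. If $T\subset\R^n$ is bounded and $t_+:=\max\{t,0\}$, then
\begin{equation}\label{eq:contraction}
\E\sup_{t\in T}\sum_j\sigma_j(t_j)_+\le\E\sup_{t\in T}\sum_j\sigma_jt_j.
\end{equation}

The rest of this section is needed only for Theorem~\ref{thm:lower}. Let $\theta_k(X)$ be the best constant in the type~$2$ inequality for $k$ vectors. It is non-decreasing in $k$ and is at most $\sqrt k$. It does not increase on passing to subspaces or quotients, and for an $\ell_2$-sum it equals the supremum over the summands. Splitting $kl$ vectors into $k$ groups shows that $\theta_{kl}\le\theta_k\theta_l$. Also, $\theta_k(\ell_r)\le\sqrt r$ and $\theta_k(S_r^d)\le\sqrt r$ for $r\ge2$, by the smoothness inequality of~\cite{BCL}.

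\begin{lem}\label{lem:sorting}
If $p\in(1,2]$, $\kappa>0$ and $\theta_k(X)\le Ck^{1/p-1/2-\kappa}$ for all $k$, then $X$ has type $p$.
\end{lem}

\begin{proof}
Let $\sum\norm{x_i}^p=1$ and arrange the norms in decreasing order, so that $\norm{x_i}\le i^{-1/p}$. The indices $2^j\le i<2^{j+1}$ contribute at most $\theta_{2^j}2^{j/2}2^{-j/p}\le C2^{-j\kappa}$ to the $L_2$-norm of $\sum\sigma_ix_i$. Now sum over $j$.
\end{proof}

\begin{prp}[Interpolation]\label{prp:interpolation}
Let $E_0,E_1,E_2$ be $\R^N$ with three norms, and let $t_0\ge0$ and $t_1,t_2>0$ add up to one. There is a normed space $E=(\R^N,\norm\cdot)$ such that, for all $k$ and $a$,
\[
\theta_k(E)\le C\prod_i\theta_k(E_i)^{t_i},\qquad \norm a_E\le C\prod_i\norm a_{E_i}^{t_i},
\]
and the same two inequalities hold with $E^*,E_i^*$ in place of $E,E_i$. Here $C$ is an absolute constant.
\end{prp}

\begin{proof}
Complexify the three spaces, which changes all these quantities by absolute factors. Form the complex interpolation space $[[E_1,E_2]_{t_2/(t_1+t_2)},E_0]_{t_0}$ and restrict its norm to $\R^N$. The number $\theta_k(E)$ is the norm of the operator $(x_i)\mapsto\sum\sigma_ix_i$ from $\ell_2^k(E)$ to $L_2(E)$. In finite dimensions, complex interpolation bounds operator norms by geometric means, and commutes with duality and with vector-valued $L_2$ \cite[Theorems~4.1.2, 4.5.1, 5.1.2]{BL}. This gives all four inequalities.
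\end{proof}

\section{No-dimensional weak $\eps$-net theorem}

In this section we prove Theorem~\ref{thm:main}. Let $\mu$ be the uniform probability measure on $P$, and set
\[
\cA:=\{A\subset P:\mu(A)\ge\eps\},\qquad L:=4\eps^{-k},\qquad \delta:=\tau_k(X)\tau_k(X^*)\ge\frac1k.
\]
For $A\in\cA$, the \emph{trimmed hull} $D(A)$ is the set of barycenters of probability measures $\nu$ that are supported on $A$ and satisfy $\nu\le L\mu$. It is a non-empty compact convex subset of $\conv A$. Such sets are known in statistics as zonoid trimmed regions~\cite{KM}.

We first show that, for any weighting of $\cA$, some point is close to a noticeable part of the trimmed hulls. Then we show that there are few essentially different trimmed hulls.

\subsection{A point close to many trimmed hulls}

The proof of the next lemma starts with a form of dependent random choice (see~\cite{FS}). It produces a function on the discrete cube $\{-1,1\}^k$ whose oscillation is bounded by the Carath\'eodory error. By duality, a typical first-order Fourier coefficient of this function is smaller by a further factor $\tau_k(X^*)$.

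\begin{lem}\label{lem:fractional}
For every probability measure $w$ on $\cA$ there is $z\in\conv P$ such that
\[
w\{A:\ \dist(z,D(A))\le8\delta\}\ge\frac{\eps^k}{32}.
\]
\end{lem}

\begin{proof}
\emph{Step 1. The probability space.} Choose $A_1,\dots,A_k$ according to $w$ and $x_1,\dots,x_k$ according to $\mu$, all independently. Put
\[
I:=A_1\cap\dots\cap A_k,\qquad g:=w\{A:\ x_1,\dots,x_k\in A\}.
\]
By Jensen's inequality, $\E\mu(I)=\int w\{A:x\in A\}^k\,d\mu(x)\ge\eps^k$. Hence the probability that all $x_j$ lie in $I$ equals
\[
\E g^k=\E\mu(I)^k\ge\eps^{k^2}.
\]
Let $\PP$ be the joint law conditioned on this event. Then
\begin{equation}\label{eq:tails}
\PP\Big(\mu(I)<\frac{\eps^k}4\Big)\le\frac{(\eps^k/4)^k}{\eps^{k^2}}\le\frac14,
\qquad
\PP\Big(g<\frac{\eps^k}8\Big)\le\frac{(\eps^k/8)^k}{\eps^{k^2}}\le\frac18.
\end{equation}
Let $\QQ$ be $\PP$ conditioned further on $\mu(I)\ge\eps^k/4$. Under $\QQ$, given the sets $A_i$, the points $x_j$ are independent and uniform on $I$. The centroid $b$ of $I$ belongs to every $D(A_i)$, because $\mu(I)\ge1/L$.

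\smallskip
\emph{Step 2. The Carath\'eodory factor.} Let $\bar x:=(x_1+\dots+x_k)/k$. For $S\subset[k]$ define
\[
b_S:=\E_\QQ\big[\,b\ \big|\ x_1,\dots,x_k,\ (A_i)_{i\in S}\big].
\]
By convexity, $b_S\in\conv P$, and $b_S\in D(A_i)$ whenever $i\in S$. Since $b_S-\bar x$ is a conditional expectation of $b-\bar x$, estimate \eqref{eq:maurey} gives
\begin{equation}\label{eq:osc}
\E_\QQ\norm{b_S-\bar x}^2\le4\tau_k(X)^2\qquad\text{for all }S\subset[k].
\end{equation}

\smallskip
\emph{Step 3. The Helly factor.} For $i\in[k]$ put
\[
u_i:=2^{1-k}\sum_{S\ni i}b_S,\qquad z_i:=2^{1-k}\sum_{S\not\ni i}b_S.
\]
Then $u_i\in D(A_i)$, whereas $z_i$ is a function of
\[
W_i:=\big(x_1,\dots,x_k,\ (A_l)_{l\ne i}\big)
\]
only. Fix an outcome and choose $f_i\in\ball_{X^*}$ with $f_i(u_i-z_i)=\norm{u_i-z_i}$. For $S(\sigma):=\{i:\sigma_i=1\}$ we have $u_i-z_i=2\,\E_\sigma[\sigma_i(b_{S(\sigma)}-\bar x)]$. By the Cauchy--Schwarz inequality,
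\[
\sum_{i=1}^k\norm{u_i-z_i}
=2\,\E_\sigma\Big(\sum_i\sigma_if_i\Big)(b_{S(\sigma)}-\bar x)
\le2k\,\tau_k(X^*)\Big(\E_\sigma\norm{b_{S(\sigma)}-\bar x}^2\Big)^{1/2}.
\]
Taking expectations and using \eqref{eq:osc}, we find $i$ with $\E_\QQ\norm{u_i-z_i}\le4\delta$.

\smallskip
\emph{Step 4. Choosing the point.} Extend the function $z_i=z_i(W_i)$ to all values of $W_i$, keeping its values in $\conv P$. Let $\mathcal E$ be the event $\dist(z_i,D(A_i))\le8\delta$. Markov's inequality gives $\QQ(\mathcal E)\ge1/2$. By \eqref{eq:tails}, $\PP(\mathcal E)\ge3/8$ and
\[
\PP\big(\mathcal E\text{ and }g\ge\eps^k/8\big)\ge1/4.
\]
As $g$ is a function of $W_i$, there is a value of $W_i$ for which $g\ge\eps^k/8$ and $\PP(\mathcal E\mid W_i)\ge1/4$. Under $\PP$, the conditional law of $A_i$ given $W_i$ is the normalized restriction of $w$ to a family of measure $g$. So the corresponding point $z=z_i(W_i)$ has the required property.
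\end{proof}

\subsection{There are few trimmed hulls}

We replace each $A$ by a system of weights on one fixed sample. The minimax argument is borrowed from the proof of the dense model theorem~\cite{Gow,RTTV}.

\begin{lem}\label{lem:cover}
The family $\cA$ can be split into at most $(n+1)^n$ classes such that, within each class, the trimmed hulls are at Hausdorff distance at most $20L\tau_n(X)$ from each other.
\end{lem}

\begin{proof}
Write $\tau:=\tau_n(X)$. Let $\cG_0$ be the set of functions $x\mapsto(f(x)-u)_+$ on $P$, where $f\in\ball_{X^*}$ and $|u|\le1$. Put $\cG:=\conv(\cG_0\cup-\cG_0)$. For independent $y_1,\dots,y_n$ with law $\mu$,
\begin{align*}
\E\sup_{\varphi\in\cG}\Big(\int\varphi_+\,d\mu-\frac1n\sum_j\varphi_+(y_j)\Big)
&\le\frac2n\,\E\sup_{\varphi\in\cG}\sum_j\sigma_j\varphi(y_j)
\le\frac4n\,\E\sup_{\varphi\in\cG_0}\sum_j\sigma_j\varphi(y_j)\\
&\le\frac4n\,\E\sup_{f,u}\sum_j\sigma_j(f(y_j)-u)
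\le4\tau+\frac4{\sqrt n}\le8\tau.
\end{align*}
The first inequality uses symmetrization and \eqref{eq:contraction}, the second uses $0\in\cG_0$, and the third is \eqref{eq:contraction} again. Fix a sample for which the supremum on the left is at most $8\tau$.

For $A\in\cA$, the minimax theorem gives
\[
\min_{v\in[0,1]^n}\max_{\varphi\in\cG}\Big(\int_A\varphi\,d\mu-\frac1n\sum_jv_j\varphi(y_j)\Big)
=\max_{\varphi\in\cG}\Big(\int_A\varphi\,d\mu-\frac1n\sum_j\varphi_+(y_j)\Big)\le8\tau.
\]
Round a minimizer to a vector $v(A)\in\{0,\frac1n,\dots,1\}^n$. Since $|\varphi|\le2$, this costs at most $2/n\le2\tau$. The set $\cG$ is symmetric, so $v(A)=v(A')$ implies
\[
\Big|\int_A\varphi\,d\mu-\int_{A'}\varphi\,d\mu\Big|\le20\tau\qquad\text{for all }\varphi\in\cG_0.
\]
The lemma now follows from the formula for the support function
\[
\max_{D(A)}f=\min_{|u|\le1}\Big(u+L\int_A(f-u)_+\,d\mu\Big),\qquad f\in\ball_{X^*}.
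\]
To verify it, note that $\int f\,d\nu=u+\int(f-u)\,d\nu$ is at most the expression in parentheses for every admissible $\nu$. Equality holds if $\nu$ gives the largest permitted masses to the points of $A$ in decreasing order of $f$, and $u$ is the last value of $f$ used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the choice of $n$, we have $20L\tau_n(X)\le1/k\le\delta$. Take one representative from each class of Lemma~\ref{lem:cover}. Apply Lemma~\ref{lem:fractional} to the uniform measure on the representatives, add the resulting point $z$ to $Z$, discard the representatives $A$ with $\dist(z,D(A))\le8\delta$, and repeat. Each round discards at least a fraction $\eps^k/32$ of the remaining representatives. So the number of rounds is at most
\[
\big\lceil32\,\eps^{-k}\,n\ln(n+1)\big\rceil\le33\,n^2\eps^{-k}.
\]
For every $A\in\cA$, the set $D(A)\subset\conv A$ is within $9\delta$ of a point of $Z$.
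\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:type}]
There is $T\ge1$ with $\tau_k(X)\le Tk^{-\alpha}$ and $\tau_k(X^*)\le Tk^{-\beta}$ for all $k$. Apply Theorem~\ref{thm:main} with $n=\lceil(80Tk\eps^{-k})^{1/\alpha}\rceil$.
\end{proof}

\section{Bringing dimension back. Nets of polynomial size}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
Put $r:=\max\{2,\ln d\}$. The norms of $\ell_\infty^d$ and $S_\infty^d$ are within a factor $e$ of those of $\ell_r^d$ and $S_r^d$. Hence one of the numbers $\tau_k(X)$, $\tau_k(X^*)$ is at most $e\sqrt{r/k}$, and the other is at most $1$. For $k=\lceil81e^2r/\delta^2\rceil$, the radius in Theorem~\ref{thm:main} is at most $\delta$.

Each of the four norms is within a factor $\sqrt d$ of a Euclidean norm, so $\tau_n(X)\le\sqrt{d/n}$. We may therefore take $n=\lceil6400\,dk^2\eps^{-2k}\rceil$. Since $d\le e^k$, the net has at most $(2/\eps)^{Ck}$ points.
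\end{proof}

We do not know whether any assumption on the norm is needed here.

\begin{Problem}
Fix $\eps,\delta>0$. Does every finite subset of the unit ball of an arbitrary $d$-dimensional normed space have a weak $\eps$-net of radius $\delta$ with at most $\exp\big((\ln d)^{O(1)}\big)$ points?
\end{Problem}

\section{Optimality of the product rule}

We now prove Theorem~\ref{thm:lower}. The set $P$ will be a multiple of the standard basis $e_1,\dots,e_N$ of $\R^N$, and the sets that escape a net will be cut out by the rows of a random matrix. The task is to find a norm with the prescribed types in which these rows are functionals of small norm. Our Gaussian model is inspired by Matou\v sek's example on the sphere~\cite{Mat}.

Fix $\kappa>0$ so small that $8\kappa\le\eta$ and
\[
\alpha':=\alpha+3\kappa<\frac12,\qquad \beta':=\beta+3\kappa<\frac12.
\]
Let $n$ be large, and put $N:=4^n$ and $s:=\lceil n^{1+\kappa}\rceil$. The notation $A\lesssim B$ means $A\le CB$ with a constant $C$ depending only on $\kappa$.

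\subsection{Two random matrices}

We define an $N\times N$ matrix $M=(M_{hx})$ and a Euclidean norm $|\cdot|$ on $\R^N$ in one of two ways.

\begin{itemize}
\item \emph{Sign model}, used when $\alpha'+\beta'\le1/2$. The entries of $M$ are independent uniform signs, and $|a|:=\norm a_2$.
\item \emph{Gaussian model}, used when $\alpha'+\beta'>1/2$. Put $d:=\lceil n^{2+\kappa}\rceil$. Let $g_x,g'_h$, where $x,h\in[N]$, be independent centered Gaussian vectors in $\R^d$ with covariance $\mathrm{Id}/d$. Set
\[
M_{hx}:=\sqrt d\,\langle g'_h,g_x\rangle,\qquad |a|^2:=\norm a_2^2+\Big\|\sum_xa_xg_x\Big\|_2^2.
\]
\end{itemize}
We write $f_h(a):=(Ma)_h$.

\begin{lem}\label{lem:matrix}
In both models, the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] All entries satisfy $|M_{hx}|\lesssim\sqrt n$, and each row has at least $N/5$ entries that are at least $1/2$. In the Gaussian model, $|f_h(a)|\le2\sqrt d\,|a|$ for all $h$ and $a$.
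\item[(ii)] If $a$ has at most $s$ non-zero coordinates, then $|a|\lesssim\norm a_2$.
\item[(iii)] If $m$ is a positive integer, $\norm a_1\le\sqrt m$ and $|a|\le1$, then $|f_h(a)|>9\sqrt n$ for at most $6mn$ indices $h$.
\end{enumerate}
\end{lem}

\begin{proof}
In the Gaussian model $d/\ln N\to\infty$, so with high probability all $g_x,g'_h$ have length in $[0.9,1.1]$. Given $g'_h$, the entries of row $h$ are independent centered Gaussians of variance $\norm{g'_h}_2^2$, and each exceeds $1/2$ with probability greater than $1/4$. Thus (i) follows from the usual tail estimates and the union bound, as it does in the sign model.

Property (ii) is trivial in the sign model. In the Gaussian model, the matrix formed by any fixed $s$ vectors $g_x$ has operator norm at most $(\sqrt d+\sqrt s+t)/\sqrt d$ with probability at least $1-2e^{-ct^2}$, see \cite[Section~7.3]{Ver}. Take $t=C\sqrt{sn}\lesssim\sqrt d$ and sum over the at most $N^s$ choices.

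For (iii), condition on the vectors $g_x$ in the Gaussian model. In both models the rows are then independent, and a fixed vector $b$ satisfies $|f_h(b)|>4\sqrt n\,|b|$ with probability at most $2e^{-8n}\le N^{-2}$. There are at most $N^{2l}$ sums of $l$ vectors from $\{0,\pm e_1,\dots,\pm e_N\}$. Except with probability at most $\sum_{l\ge1}N^{2l}N^{3l}N^{-6l}=o(1)$, we therefore have
\begin{equation}\label{eq:sparse}
\#\{h:\ |f_h(b)|>4\sqrt n\,|b|\}<3l
\end{equation}
for every $l$ and every multiple $b$ of such a sum.

Now let $a$ be as in (iii), and let $R$ be the set of $h$ with $|f_h(a)|>9\sqrt n$. The vector $a$ is the mean of a random vector with values in $\sqrt m\,\{0,\pm e_1,\dots,\pm e_N\}$. Let $b$ be the average of $l=mn$ independent copies of that vector. By (i) and (ii),
\[
\E|b-a|^2\lesssim\frac1n,\qquad \E f_h(b-a)^2\lesssim1\quad\text{for all }h.
\]
By Markov's inequality, for large $n$ there is a realization with $|b|\le2$ and with $|f_h(b-a)|\le\sqrt n$ for at least half of the indices $h\in R$. These indices are counted in \eqref{eq:sparse}, so $|R|\le6l$.
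\end{proof}

The transpose $M^\top$ has the same distribution as $M$; in the Gaussian model its Euclidean norm is built from the vectors $g'_h$. We fix a realization for which Lemma~\ref{lem:matrix} holds for both $M$ and $M^\top$.

\subsection{A norm of type close to two}

The obvious way to make all $f_h$ bounded is to include $\norm{Ma}_\infty$ in the norm, but this gives no uniform control of the type. By Lemma~\ref{lem:matrix}(iii), however, the number of large coordinates of $Ma$ is only polynomial in $m$ and $n$. On these coordinates we can substitute $\ell_r$ for $\ell_\infty$, with a fixed $r$. The scales $m$ are then glued together as in the $J$-method of real interpolation. This way of obtaining type goes back to Pisier and Xu~\cite{PX}.

\begin{lem}\label{lem:space}
For large $n$ there is a normed space $Y(M)=(\R^N,\norm\cdot_Y)$ such that, for all $x$, $a$ and $k$,
\[
\norm{e_x}_Y\lesssim1,\qquad \norm a_2\lesssim\norm a_Y,\qquad
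\norm{Ma}_\infty\lesssim n^{1/2+\kappa}\norm a_Y,\qquad \theta_k(Y(M))\lesssim k^{2\kappa}.
\]
\end{lem}

\begin{proof}
Put $r:=2/\kappa$. For $m\in\{1,2,4,\dots\}$ define
\begin{align*}
t_m(a)&:=m^{-1/2}\norm a_1+|a|,\\
J_m(a)&:=m^\kappa t_m(a)+\min_{Ma=\varphi+\psi}\Big(\frac{m^{\kappa/2}}{n^{1/2+\kappa}}\norm\varphi_r+\frac{m^\kappa}{\sqrt n}\norm\psi_\infty\Big).
\end{align*}
Let
\[
\norm a_Y:=\inf\Big(\sum_mJ_m(a_m)^2\Big)^{1/2},
\]
where the infimum is over finite decompositions $a=\sum_ma_m$. By Lemma~\ref{lem:matrix}(i),(ii), we have $\norm{e_x}_Y\le J_1(e_x)\lesssim1$. Moreover,
\[
\norm a_2\le m^{-\kappa}J_m(a),\qquad \norm{Ma}_\infty\le m^{-\kappa/2}n^{1/2+\kappa}J_m(a).
\]
Summing over the powers of two with the Cauchy--Schwarz inequality gives the second and the third assertions.

To estimate $\theta_k$, let $k\le n^\kappa$ be a power of two. Fix $m$ and vectors $a^1,\dots,a^k$, and put
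\[
b:=\sum_i\sigma_ia^i,\qquad V:=\Big(\sum_iJ_m(a^i)^2\Big)^{1/2}.
\]
Below, $\norm\cdot_{L_2}$ refers to the random signs. The triangle inequality gives $(mk)^{-1/2}\norm b_1\le m^{-\kappa}V$, and the parallelogram law gives $\E|b|^2\le m^{-2\kappa}V^2$. Hence
\begin{equation}\label{eq:t}
\norm{(mk)^\kappa t_{mk}(b)}_{L_2}\le2k^\kappa V.
\end{equation}
Let $R$ be the set of $h$ with $|f_h(b)|>9\sqrt n\,t_{mk}(b)$. It depends on the signs, but $|R|\le6mkn$ always, by Lemma~\ref{lem:matrix}(iii). Write $Mb=\varphi+\psi$, where $\varphi$ is the restriction of $Mb$ to $R$. Then
\begin{equation}\label{eq:psi}
\frac{(mk)^\kappa}{\sqrt n}\norm\psi_\infty\le9(mk)^\kappa t_{mk}(b).
\end{equation}
Let $Ma^i=\varphi^i+\psi^i$ be the optimal decompositions in $J_m(a^i)$. Then
\[
\norm\varphi_r\le\Big\|\sum_i\sigma_i\varphi^i\Big\|_r+(6mkn)^{\kappa/2}\sum_i\norm{\psi^i}_\infty.
\]
The first term has $L_2$-norm at most $\sqrt r\,m^{-\kappa/2}n^{1/2+\kappa}V$, and the last sum is at most $\sqrt{kn}\,m^{-\kappa}V$. Since $k\le n^\kappa$,
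\begin{equation}\label{eq:phi}
\frac{(mk)^{\kappa/2}}{n^{1/2+\kappa}}\big\|\norm\varphi_r\big\|_{L_2}
\le\sqrt r\,k^{\kappa/2}V+6^{\kappa/2}k^\kappa\sqrt{\frac k{n^\kappa}}\,V
\le(\sqrt r+2)k^\kappa V.
\end{equation}
Together, \eqref{eq:t}--\eqref{eq:phi} give $\norm{J_{mk}(b)}_{L_2}\le(22+\sqrt r)k^\kappa V$.

Given $k$ vectors with nearly optimal decompositions, apply this estimate at each scale $m$ and place the resulting sum at the scale $mk$. Adding the squares, we obtain
\[
\theta_k(Y(M))\le(22+\sqrt r)k^\kappa.
\]
Choose a power of two $k_0$, depending only on $\kappa$, with $22+\sqrt r\le k_0^\kappa$. For large $n$ we have $k_0\le n^\kappa$, and so $\theta_{k_0}\le k_0^{2\kappa}$. Submultiplicativity and monotonicity give $\theta_k\le(k_0k)^{2\kappa}$ for all $k$.
\end{proof}

\subsection{The space and the set}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1. Three norms.} Let $E_1:=Y(M)$. Define $E_2$ by
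\[
\norm a_{E_2}^2:=\norm a_2^2+n^{-1-2\kappa}\norm{Ma}_{Y(M^\top)^*}^2.
\]
Lemma~\ref{lem:space}, applied to $M^\top$, shows that $\norm{Me_x}_{Y(M^\top)^*}\lesssim n^{1/2+\kappa}$ and $|f_h(a)|\lesssim\norm{Ma}_{Y(M^\top)^*}$. Thus, for $i=1,2$ and all $x,h\in[N]$, $w\in\R^N$,
\begin{equation}\label{eq:corners}
\norm{e_x}_{E_i}\lesssim1,\qquad \norm{f_h}_{E_i^*}\lesssim n^{1/2+\kappa},\qquad \norm w_{E_i^*}\lesssim\norm w_2.
\end{equation}
We have $\theta_k(E_1)\lesssim k^{2\kappa}$. The space $E_2^*$ is a quotient of $\ell_2^N\oplus_2Y(M^\top)$, so $\theta_k(E_2^*)\lesssim k^{2\kappa}$ as well.

In the sign model, take
\[
E_0:=\ell_1^N,\qquad (t_0,t_1,t_2):=(1-2\alpha'-2\beta',\ 2\alpha',\ 2\beta').
\]
In the Gaussian model, take
\[
E_0:=(\R^N,|\cdot|),\qquad (t_0,t_1,t_2):=(2\alpha'+2\beta'-1,\ 1-2\beta',\ 1-2\alpha').
\]
Let $E=E^{(n)}$ be given by Proposition~\ref{prp:interpolation}. Use the two bounds on $\theta_k$ just obtained, $\theta_k=1$ for a Euclidean space, and $\theta_k\le\sqrt k$ for the remaining spaces. In both models this yields
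\[
\theta_k(E)\lesssim k^{1/2-\alpha'+2\kappa}=k^{1/2-\alpha-\kappa},\qquad
\theta_k(E^*)\lesssim k^{1/2-\beta-\kappa}.
\]
Let $X$ be the $\ell_2$-sum of the spaces $E^{(n)}$ over all large $n$. By Lemma~\ref{lem:sorting}, $X$ and $X^*$ have the required types. Also $\norm{e_x}_E\le C_0$ with $C_0$ independent of $n$. We put
\[
P:=\{e_x/C_0:\ x\in[N]\}\subset E^{(n)}\cap\ball_X.
\]

\smallskip
\emph{Step 2. Choosing a row.} Suppose that $P$ has a weak $\frac1{10}$-net of radius $\delta$ with at most $2^n$ points. Discard its points at distance more than $\delta$ from $\conv P$, move the others to nearest points of $\conv P$, and multiply by $C_0$. We obtain a set $Z$ of at most $2^n$ probability vectors such that
\begin{equation}\label{eq:net}
\dist_E\big(Z,\conv\{e_x:x\in A\}\big)\le2C_0\delta\qquad\text{whenever }|A|\ge N/10.
\end{equation}
For $z\in Z$, let $S_z:=\{x:z_x>1/s\}$, so that $|S_z|\le s$. Write $z=z'+z''$, where $z'$ is the restriction of $z$ to $S_z$.

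The vector $z''$ is a convex combination of vectors $\mathbf 1_S/s$ with $|S|\le s$. By Lemma~\ref{lem:matrix}(ii),
\[
|z''|\lesssim s^{-1/2},\qquad \norm{z''}_1\le1,\qquad |z'|\lesssim\norm{z'}_2,\qquad \norm{z'}_1\le\sqrt s\,\norm{z'}_2.
\]
Apply Lemma~\ref{lem:matrix}(iii) with $m=s$ to suitable multiples of $z''$ and $z'$. For all but at most $12sn$ indices $h$,
\begin{equation}\label{eq:row}
|f_h(z'')|\lesssim\sqrt{n/s},\qquad |f_h(z')|\lesssim\sqrt n\,\norm{z'}_2.
\end{equation}
Since $12sn2^n<N$, there is one $h$ satisfying \eqref{eq:row} for all $z\in Z$. In particular, $|f_h(z'')|\le1/4$ for large $n$. Put
\[
A:=\{x:M_{hx}\ge1/2\}\setminus\bigcup_{z\in Z}S_z.
\]
Then $|A|\ge N/5-s2^n\ge N/10$.

\smallskip
\emph{Step 3. Separation.} Fix $z\in Z$. We choose a functional $w$ supported on $S_z$ with $w(z')=f_h(z')$. In the sign model, let $w$ be the restriction of $f_h$ to $S_z$. In the Gaussian model, let $w:=f_h(z')\,z'/\norm{z'}_2^2$, with $w:=0$ if $z'=0$. The functional $F:=f_h-w$ satisfies
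\begin{equation}\label{eq:sep}
F(e_x)\ge\frac12\quad\text{for }x\in A,\qquad F(z)=f_h(z'')\le\frac14.
\end{equation}
We have $\norm w_2\le\sqrt s$ in the sign model, and $\norm w_2\lesssim\sqrt n$ in the Gaussian model by \eqref{eq:row}. So \eqref{eq:corners} gives $\norm F_{E_i^*}\lesssim n^{1/2+\kappa}$ for $i=1,2$. Further, $\norm F_{E_0^*}\le1$ in the sign model, and $\norm F_{E_0^*}\le2\sqrt d+\norm w_2\lesssim n^{1+\kappa}$ in the Gaussian model. In both cases Proposition~\ref{prp:interpolation} gives
\[
\norm F_{E^*}\lesssim n^{\alpha'+\beta'+\kappa}=n^{\alpha+\beta+7\kappa}.
\]
This holds for every $z\in Z$. Comparing \eqref{eq:net} with \eqref{eq:sep}, we get $\delta\gtrsim n^{-\alpha-\beta-7\kappa}$. Since $8\kappa\le\eta$, it follows that $\delta>n^{-\alpha-\beta-\eta}$ for large $n$.
\end{proof}

The spaces above were built for the purpose, and it is natural to ask what happens in a given space.

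\begin{Problem}
For a Banach space $X$ of non-trivial type, consider the supremum of all $\gamma$ such that every finite subset of $\ball_X$ has weak $\frac1{10}$-nets with $2^{O(k)}$ points and radius $O(k^{-\gamma})$, with constants independent of the subset. Express this supremum in terms of the linear structure of $X$.
\end{Problem}

\begin{thebibliography}{ABMT20}

\bibitem[ABFK92]{ABFK} N.~Alon, I.~B\'ar\'any, Z.~F\"uredi, and D.~J.~Kleitman. Point selections and weak $\eps$-nets for convex hulls. \emph{Combin. Probab. Comput.}, 1:189--200, 1992.

\bibitem[ABMT20]{ABMT} K.~Adiprasito, I.~B\'ar\'any, N.~H.~Mustafa, and T.~Terpai. Theorems of Carath\'eodory, Helly, and Tverberg without dimension. \emph{Discrete Comput. Geom.}, 64:233--258, 2020. Numbering as in arXiv:1806.08725.

\bibitem[BCL94]{BCL} K.~Ball, E.~A.~Carlen, and E.~H.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115:463--482, 1994.

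\bibitem[BL76]{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces. An Introduction}. Springer, 1976.

\bibitem[FS11]{FS} J.~Fox and B.~Sudakov. Dependent random choice. \emph{Random Structures Algorithms}, 38:68--99, 2011.

\bibitem[Gow10]{Gow} W.~T.~Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bull. Lond. Math. Soc.}, 42:573--606, 2010.

\bibitem[HPR23]{HPR} S.~Har-Peled and E.~W.~Robson. No-dimensional Tverberg partitions revisited. Preprint, 2023.

\bibitem[IK26]{IK} G.~Ivanov and V.~Kadets. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093, 2026.

\bibitem[Iva21]{Iva21} G.~Ivanov. No-dimension Tverberg's theorem and its corollaries in Banach spaces of type $p$. \emph{Bull. Lond. Math. Soc.}, 53:631--641, 2021. Numbering as in arXiv:1912.08561.

\bibitem[Iva26a]{Iva26a} G.~Ivanov. No-dimensional results of combinatorial convexity. Dimension strikes back. arXiv:2602.20035, 2026.

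\bibitem[Iva26b]{Iva26b} G.~Ivanov. On Banach spaces with the Helly approximation property. arXiv:2603.22743, 2026.

\bibitem[KM97]{KM} G.~Koshevoy and K.~Mosler. Zonoid trimming for multivariate distributions. \emph{Ann. Statist.}, 25:1998--2017, 1997.

\bibitem[LT91]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Mat02]{Mat} J.~Matou\v sek. A lower bound for weak $\eps$-nets in high dimension. \emph{Discrete Comput. Geom.}, 28:45--48, 2002.

\bibitem[Pis80]{Pis80} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem[Pol25]{Pol} A.~Polyanskii. No-dimensional Tverberg-type problems. arXiv:2506.13451, 2025.

\bibitem[PX87]{PX} G.~Pisier and Q.~Xu. Random series in the real interpolation spaces between the spaces $v_p$. In \emph{Geometrical Aspects of Functional Analysis}, Lecture Notes in Math. 1267, pages 185--209. Springer, 1987.

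\bibitem[RTTV08]{RTTV} O.~Reingold, L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Dense subsets of pseudorandom sets. In \emph{Proc. 49th IEEE FOCS}, pages 76--85, 2008.

\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
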